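# A necessary and sufficient condition for absolute $L^p$-stability of switched time-delay systems with sector nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an exact criterion of absolute stability, in the sense of finite $L^p$-gain with $1<p<\infty$, for switched systems of Persidskii type with one constant delay. The matrices and the switching are arbitrary, and the nonlinearities are time-invariant and range over the infinite sector. The gain from an additive input to the outputs of the nonlinearities is finite for all of them if and only if a dissipation inequality is satisfied by a piecewise linear function of finitely many present and delayed Lur'e integrals. One fixed nonlinearity, the same for all systems, detects every failure. The criterion also implies global asymptotic stability when the Lur'e integrals diverge. For one subsystem without delay and $p=2$, it is equivalent to diagonal stability in dimensions $n\le3$ and strictly weaker in every dimension $n\ge4$.

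## 1. Introduction

Systems of the form $\dot x=P\psi(x)$, where each $\psi_i(x_i)$ has the sign of $x_i$, are standard models in automatic control and neural networks. Persidskii [2] showed that they are globally asymptotically stable if $P$ is diagonally stable and the integrals of the $\psi_i$ diverge; see also [3]. Sufficient conditions have since been found for switched systems [4, 5], for switched systems with delay [6, 7], and for more general models [9]. Son and Ngoc [1] and Son and Hong [8] treated time-varying coefficients by the comparison principle. The conditions in [1, 6, 7, 8] are linear inequalities for Metzler majorants, so they make no use of the signs of the couplings. As discussed in [1], they come in a primal and a dual form.

Much less is known about necessity. Exact conditions are available for a single positive subsystem [2, 7]. Other converse theorems enlarge the uncertainty: polyhedral Lyapunov functions are necessary when the sector gains may vary in time [10], and diagonal scalings are necessary for time-varying dynamic uncertainty [11]. For time-invariant nonlinearities even the best-known tests can fail to be necessary, as was recently shown for the O'Shea–Zames–Falb test [12].

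The main purpose of this paper is to find a class of Lyapunov–Krasovskii functionals that is complete for time-invariant nonlinearities, with no assumption on the matrices. Absolute stability is understood in the input-output sense, as finiteness of the $L^p$-gain for every nonlinearity. The functionals are built from the integrals of $|\psi_i|^{p-1}$, whose weighted sums appear in [2, 5]. Theorem 2 shows that passing from weighted sums to piecewise linear functions gives a necessary and sufficient condition. Theorem 3 shows that for Persidskii's original system, with $p=2$, weighted sums suffice exactly in dimensions $n\le 3$. We do not claim that the condition is necessary for asymptotic stability of the unforced system alone.

The proof uses the required supply of Willems [13] and the stacking of delayed states from Bliman [14]. Its main step is Lemma 1, which shows that one static nonlinearity can approximately realize any finite cycle compatible with the Lur'e integrals.

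The paper is organized as follows. Section 2 contains the main results. Section 3 applies them to the conditions discussed in [1] and to dwell-time switching. Section 4 treats diagonal stability, Section 5 gives a four-dimensional example, and Section 6 concludes.

The following notation is used. We fix $p\in(1,\infty)$ and write $\underline N=\{1,\dots,N\}$. For vectors, $\|\cdot\|$ is the $\ell^p$-norm, $\|\cdot\|_1$ is the $\ell^1$-norm, and $\circ$ is the entrywise product. Absolute values, powers and inequalities are taken entrywise, and $\ll$ denotes strict inequality in every entry. A scalar function acts on a vector entrywise. Orthants are closed. The matrix $\mathcal M(P)$ is obtained from $P$ by taking absolute values of the off-diagonal entries. The letter $C$ denotes constants that may change from line to line.

## 2. Main results

Consider the switched system
$$\dot x(t)=P_{\sigma(t)}\psi(x(t))+B_{\sigma(t)}\psi(x(t-h))+u(t),\qquad y(t)=\psi(x(t)),\tag{1}$$
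where $h>0$ and $P_k,B_k\in\mathbb R^{n\times n}$ for $k\in\underline N$. The signal $\sigma$ belongs to the set $\Sigma_+$ of right-continuous piecewise constant functions with finitely many switchings on bounded intervals. The nonlinearity $\psi(x)=(\psi_i(x_i))_i$ is *admissible* if each $\psi_i$ is continuous and $s\psi_i(s)>0$ for $s\ne0$. Solutions are absolutely continuous, and their uniqueness is not assumed. The *Lur'e integrals* are
$$\Psi(x)=(\Psi_i(x_i))_i,\qquad \Psi_i(s)=\int_0^s|\psi_i(r)|^{p-1}dr .$$
Thus $\Psi_i(s)$ has the sign of $s$.

**Definition 1.** For a given $\psi$, system (1) is *$L^p$-stable* if there is $\gamma$ such that
$$\int_0^T\|y\|^pdt\le\gamma^p\int_0^T\|u\|^pdt\tag{2}$$
for all $T>0$, $\sigma\in\Sigma_+$, $u\in L^p$ and all solutions on $[0,T]$ with zero initial function. It is *absolutely $L^p$-stable* if this holds for every admissible $\psi$, where $\gamma$ may depend on $\psi$.

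**Definition 2.** A continuous function $W:\mathbb R^d\to\mathbb R$ is *piecewise linear* if $\mathbb R^d$ is a finite union of closed polyhedral cones with nonempty interior, each contained in an orthant, on each of which $W$ is linear. If $W(X)=\nu^\top X$ on one of these cones and $Q$ is its orthant, then $(\nu,Q)$ is a *piece* of $W$.

For $L\ge1$, $Y=(y^1,\dots,y^L)\in\mathbb R^{nL}$, $z\in\mathbb R^n$ and $\kappa=(k_1,\dots,k_L)\in\underline N^L$, put
$$F_\kappa(Y,z)=\big(P_{k_l}y^l+B_{k_l}y^{l-1}\big)_{l=1}^L,\qquad y^0:=z .$$
Our condition involves neither $\psi$ nor $h$.

**(C)** There exist $L\ge1$, $c\in[0,L)$ and a piecewise linear $W:\mathbb R^{nL}\to\mathbb R$, positive away from the origin, such that every piece $(\nu,Q)$ satisfies
$$\nu^\top\big(|Y|^{p-1}\circ F_\kappa(Y,z)\big)\le-\|Y\|^p+c\|z\|^p,\qquad\forall Y\in Q,\ z\in\mathbb R^n,\ \kappa\in\underline N^L.\tag{3}$$

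Once $L$ and the cones are fixed, (C) is a convex feasibility problem in $c$ and the vectors $\nu$.

**Theorem 1.** *Assume (C). Then (2) holds with one $\gamma$ for all admissible $\psi$ and all $h>0$. If $u=0$ and $|\Psi_i(s)|\to\infty$ as $|s|\to\infty$ for each $i$, then the zero solution is globally asymptotically stable for every $\sigma\in\Sigma_+$. If moreover $\delta s^2\le s\psi_i(s)\le\beta s^2$ with $\delta,\beta>0$, then it is globally exponentially stable over $\Sigma_+$.*

*Proof.* Let $X(t)$ be absolutely continuous, let $Y(t)$ have the same signs as $X(t)$, and suppose that
$$\dot X=|Y|^{p-1}\circ(F_\kappa(Y,z)+U).$$
For almost every $t$ at which $X(t)$ lies in the cone of a piece $(\nu,Q)$, we have $\frac d{dt}W(X)=\nu^\top\dot X$ and $Y\in Q$. By (3) and Young's inequality, for each $\eta>0$,
$$\tfrac d{dt}W(X)\le-(1-\eta)\|Y\|^p+c\|z\|^p+C_\eta\|U\|^p.\tag{4}$$

Let $X,Y,U$ be the stacked values of $\Psi(x),y,u$ at the times $t-(L-l)h$, $l=1,\dots,L$, and let $z=y(t-Lh)$. Define
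$$V(t)=W(X(t))+\frac cL\sum_{j=0}^{L-1}\int_{t-Lh}^{t-jh}\|y(s)\|^pds.$$
With $\eta=(1-c/L)/2$, inequality (4) gives
$$\dot V\le-\eta\|Y\|^p+C\|U\|^p,\qquad t\ge(L-1)h.\tag{5}$$
If the initial function is zero, extend $x$ and $u$ by zero to negative times. Then (5) holds for all $t\ge0$ and $V(0)=0$. Integration gives (2) with $\gamma^p=CL/\eta$.

Now let $u=0$, and put $E(t)=\|\Psi(x(t))\|_1+\int_{t-h}^t\|y\|^p$. Apply (4) with $z=0$ to the vectors $X,Y,U$ whose last blocks are $\Psi(x(t))$, $y(t)$, $B_{\sigma(t)}y(t-h)$ and whose other blocks vanish. This gives $E(t')\le CE(t)$ for $0\le t\le t'\le t+h$. Hence $V((L-1)h)\le CE(0)$, and (5) yields
$$\sup_{t\ge0}\|\Psi(x(t))\|_1+\int_0^\infty\|y\|^p\le CE(0).$$
Since $\Psi$ is a homeomorphism of $\mathbb R^n$, solutions are global and bounded, and the zero solution is stable. The function $\|y\|^p$ is integrable and uniformly continuous. Thus $y\to0$, and so $x\to0$.

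In the two-sided sector, $\|\Psi(x)\|_1$, $\|x\|^p$ and $\|y\|^p$ are comparable. Since $V$ is nonincreasing, for $t\ge2Lh$ we obtain
$$hV(t)\le\int_{t-h}^tV\le C\int_{t-(L+1)h}^t\|y\|^p\le C\big(V(t-(L+1)h)-V(t)\big).$$
Therefore $V$ decays exponentially, uniformly in $\sigma$. $\square$

**Remark 1.** Inequality (3) is affine in the matrices. A perturbation of size $\varepsilon$ changes its left side by at most $C\varepsilon(\|Y\|^p+\|z\|^p)$. Hence Theorem 1 also holds for measurable time-varying pairs $(P(t),B(t))$ in a small neighbourhood of the convex hull of the pairs $(P_k,B_k)$.

The lower sector bound is needed for exponential decay, as the equation $\dot x=-x^3/(1+x^2)$ shows. In particular, the one-sided sector of [1, Theorem 4] does not suffice for that conclusion; compare [8, Remark 3].

For the converse we construct a test nonlinearity by the usual series construction of universal functions. Let $\Phi$ be the set of continuous compactly supported $\phi:\mathbb R\to\mathbb R$ with $s\phi(s)\ge0$. Take a sequence of Lipschitz functions $\phi_r\in\Phi$, every tail of which is uniformly dense in $\Phi$. Choose $a_r>0$ with $\sum_{q>r}a_q\sup|\phi_q|\le a_r/r$. Then choose successively $b_r=a_r/(r\Lambda_r)$, where $\Lambda_r\ge1$ is a Lipschitz constant of $s+\sum_{q<r}a_q\phi_q(s/b_q)$. The function
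$$\psi_*(s)=s+\sum_{r\ge1}a_r\phi_r(s/b_r)$$
is admissible, and
$$\big|a_r^{-1}\psi_*(b_rs)-\phi_r(s)\big|\le\frac{1+|s|}r,\qquad\frac{b_r}{a_r}\le\frac1r.\tag{6}$$
It does not depend on $p$ or on the system.

**Theorem 2.** *For any real matrices $P_k,B_k$, any $h>0$ and any $1<p<\infty$, the following are equivalent.*

1. *System (1) is absolutely $L^p$-stable.*
2. *System (1) is $L^p$-stable for $\psi_1=\dots=\psi_n=\psi_*$.*
3. *Condition (C) holds.*
4. *Inequality (2) holds with one $\gamma$ for all admissible $\psi$ and all positive delays.*

*If all $B_k$ vanish, one can take $L=1$ and $c=0$ in (C).*

The proof needs three lemmas. A *move* from $X$ to $X'$ in $\mathbb R^d$ is a pair $(Y,v)\in\mathbb R^d\times\mathbb R^d$ such that $X,X',Y$ lie in a common orthant and
$$X'-X=|Y|^{p-1}\circ v.$$
A move describes how the Lur'e integrals would change in unit time under a constant output $Y$ and velocity $v$. A *chain* is a finite sequence of consecutive moves starting at $0$. It is *closed* if it ends at $0$. It is *regular* if its vertices are rational and, in every move and for every $i$, the entries $Y_i,v_i$ are both zero or both nonzero.

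A chain may pass through the same position with different outputs, which a static nonlinearity cannot do. The first lemma removes this obstacle by a common scalar modulation.

**Lemma 1.** *Let $(Y^a,v^a)$, $a=1,\dots,m$, be a regular closed chain and let $\varepsilon>0$. There exist $\phi\in\Phi$, times $0=t_0<\dots<t_m=T$, a Lipschitz path $\xi:[0,T]\to\mathbb R^d$ with $\xi(0)=\xi(T)=0$, and a step function $s\ge0$ such that, for every $a$,*
$$\Big|\int_{t_{a-1}}^{t_a}s^p\,dt-1\Big|<\varepsilon,\qquad\int_{t_{a-1}}^{t_a}\big(\|\phi(\xi)-sY^a\|^p+\|\dot\xi-sv^a\|^p\big)dt<\varepsilon .$$

*Proof.* Let $X^0,\dots,X^m$ be the vertices. Let $I$ be the set of pairs $j=(a,i)$ with $Y_i^a\ne0$, and put $w_j=X_i^a-X_i^{a-1}\in\mathbb Q\setminus\{0\}$. For a large integer $K$, set
$$G=\{1,\dots,K\}^I,\qquad G'=\{1,\dots,K-1\}^I,\qquad\theta=\#G'/\#G.$$
For $g\in G$ define
$$\lambda(g)=\prod_{j=(a,i)\in I}|Y_i^a|^{g_j},\qquad\mu(g)=\mu_0\prod_{j\in I}|w_j|^{g_j}.$$
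Here the rational number $\mu_0>0$ is chosen so that $1$ and all $X_i^a$ are integer multiples of every $\mu(g)$.

*Step 1: a step nonlinearity.* Fix $M>\max\{1,\max_{a,i}|X^a_i|\}$. A *cell* is a triple $(q,\varsigma,g)$ with $g\in G$, $\varsigma=\pm1$ and $q\in\mu(g)\mathbb Z\cap[-M,M]$. Its *weight* is $\omega(g)=\mu(g)/(2\#G)$.

Order the cells lexicographically by $(q,\varsigma,\varsigma g)$. Lay them on the real line in this order as adjacent open intervals of lengths $\omega(g)\lambda(g)^{1-p}$. If $q$ is a multiple of every $\mu(g)$, let $\pi(q)$ be the point separating the cells $(q,-1,\cdot)$ from the cells $(q,1,\cdot)$. Translate so that $\pi(0)=0$.

For each $g$ there are $2|q-q'|/\mu(g)$ cells between $\pi(q)$ and $\pi(q')$. The total weight between these points is therefore $|q-q'|$. Define $\phi_0(x)=\lambda(g)\operatorname{sign}x$ on each cell $(q,\varsigma,g)$, and $\phi_0=0$ elsewhere. In particular, $\phi_0$ vanishes at the endpoints of cells.

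*Step 2: matching cells.* Let $\mathcal E$ consist of the cells between $\pi(0)$ and $\pi(1)$ with $g\in G'$. Its total weight is $\theta$. For $j=(a,i)\in I$, define
$$\Theta_j(q,\varsigma,g)=\big(X_i^{a-1}+w_jq,\ \varsigma\operatorname{sign}w_j,\ g+e_j\big),$$
where $e_j$ is the $j$-th unit vector. Since $\mu(g+e_j)=|w_j|\mu(g)$, the map $\Theta_j$ sends $\mathcal E$ into the cells between $\pi(X_i^{a-1})$ and $\pi(X_i^a)$. It is strictly increasing if $w_j>0$ and strictly decreasing if $w_j<0$. It multiplies weights by $|w_j|$. Hence the cells between these two points that it misses have total weight $(1-\theta)|w_j|$.

By the orthant condition, $\phi_0=\lambda(g)Y_i^a$ on the cell $\Theta_j(q,\varsigma,g)$. Since $|w_j|=|Y_i^a|^{p-1}|v_i^a|$, this cell has length $|v_i^a|\omega(g)\lambda(g)^{1-p}$. At velocity $\lambda(g)v_i^a$ it is crossed in time $\omega(g)\lambda(g)^{-p}$, which does not depend on $i$.

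*Step 3: the path.* During $[t_{a-1},t_a]$, the coordinate $\xi_i$ travels monotonically from $\pi(X_i^{a-1})$ to $\pi(X_i^a)$. If $Y_i^a=0$, it stays at rest.

Go through the cells $(q,\varsigma,g)\in\mathcal E$ in increasing order. For each, let all coordinates with $Y_i^a\neq0$ cross their cells $\Theta_{(a,i)}(q,\varsigma,g)$ simultaneously as in Step 2, and put $s=\lambda(g)$ during this crossing. At these times $\phi_0(\xi)=sY^a$ and $\dot\xi=sv^a$ exactly. The integral of $s^p$ over these times is $\theta$.

Before, between and after these crossings, put $s=0$ and let the coordinates cross the missed cells one at a time, with speed $|\phi_0|$. The other coordinates rest at endpoints of cells, where $\phi_0=0$. A missed cell of weight $\omega$ contributes $\omega$ to each of $\int\|\phi_0(\xi)\|^p$ and $\int\|\dot\xi\|^p$.

Thus, with $\phi_0$ in place of $\phi$, the two quantities in the lemma equal $1-\theta$ and $2(1-\theta)\|X^a-X^{a-1}\|_1$. Both are less than $\varepsilon$ for large $K$. Finally, $\phi_0$ is the pointwise limit on $\mathbb R$ of a bounded sequence in $\Phi$. Dominated convergence, with $\xi$ fixed, completes the proof. $\square$

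**Lemma 2.** *Suppose that (2) holds for $\psi_i=\psi_*$. Let $L\ge1$, let $\phi\in\Phi$, and let $\kappa:[0,T]\to\underline N^L$ be a step function. Let $\xi:[0,T]\to\mathbb R^{nL}$ be Lipschitz with $\xi(0)=0$, and with $\xi(T)=0$ if $L>1$. Then*
$$\int_0^T\|\phi(\xi)\|^p\le\gamma^p\int_0^T\|\dot\xi-F_{\kappa(t)}(\phi(\xi),0)\|^p.\tag{7}$$

*Proof.* Take $r$ so large that $\tau=b_r/a_r$ satisfies $\tau T<h$. For $l=1,\dots,L$ and $0\le t\le T$, put
$$x((l-1)h+\tau t)=b_r\xi^l(t),\qquad\sigma((l-1)h+\tau t)=k_l(t).$$
Set $x=0$ on the rest of $[-h,(L-1)h+\tau T]$, complete $\sigma$ to a signal in $\Sigma_+$, and define $u$ by (1). Outside the $L$ intervals above, both $x(t)$ and $x(t-h)$ vanish, so $u=0$ there.

After division by $\tau a_r^p$, inequality (2) becomes (7) with $a_r^{-1}\psi_*(b_r\,\cdot)$ in place of $\phi$. By (6), a subsequence of these functions converges to $\phi$ locally uniformly. $\square$

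**Lemma 3.** *Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz and positively homogeneous of degree one. Suppose that $\nabla f\in K_Q$ almost everywhere in each orthant $Q$, where $K_Q$ is compact and convex. For every $\eta>0$ there is a piecewise linear $W$ with $|W(X)-f(X)|\le\eta\|X\|_1$, all of whose pieces $(\nu,Q)$ satisfy $\operatorname{dist}(\nu,K_Q)\le\eta$.*

*Proof.* We use induction on $d$, the cases $d\le1$ being trivial. It suffices to obtain errors $O(\eta)$, with constants depending only on $d$.

Let $\varrho$ be a smooth probability density on $\mathbb R^d$ supported near $0$, and put
$$\tilde f(X)=\int f(e^t\circ X)\varrho(t)\,dt.$$
This function is Lipschitz and homogeneous. As the support shrinks, it approaches $f$ uniformly on the unit sphere, and its gradients in $Q$ lie in arbitrarily small neighbourhoods of $K_Q$. Moreover,
$$X_i\partial_i\tilde f(X)=-\int f(e^t\circ X)\,\partial_i\varrho(t)\,dt.$$
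We may therefore assume that $\partial_if$ exists and is continuous on $\{X_i\ne0\}$.

Fix a Euclidean unit vector $a$. Write $X=(X',X'')$, where $X'$ collects the coordinates in which $a$ vanishes. Let $\tau$ be the gradient of $f$ with respect to $X''$ at $a$, so that $f(a)=\tau^\top a''$. The function
$$g(X')=\limsup_{t\downarrow0}\frac{f(tX',a'')-f(a)}t$$
is Lipschitz and homogeneous in fewer than $d$ variables. Its orthants $Q'$ correspond to the orthants $Q$ containing $a$.

Let $K'_{Q'}$ be the projection onto the $X'$-coordinates of $K_Q\cap\{\|\nu''-\tau\|\le\eta\}$. Near $a$, the gradients of $f$ in $Q$ lie in this intersection. Hence
$$g(X')-g(Z')\le\max_{\nu'\in K'_{Q'}}\nu'^\top(X'-Z'),\qquad X',Z'\in Q',$$
and so $\nabla g\in K'_{Q'}$ almost everywhere in $Q'$. Apply the induction hypothesis and add $\eta\|X'\|_1$. This gives a piecewise linear $\hat g\ge g$.

Put $H(X)=\hat g(X')+\tau^\top X''$. Its gradients in each orthant $Q\ni a$ are within $O(\eta)$ of $K_Q$. Also
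$$H(a)=f(a),\qquad f(a+Z)\le H(a+Z)+o(\|Z\|).\tag{8}$$
The inequality follows from the continuity of the $X''$-derivatives and from the definition of $g$. The upper estimate in that definition is uniform over directions because $f$ is Lipschitz.

Let $R(X)=\|X-(a^\top X)a\|_1$ and $\Gamma_a=\{X:R(X)\le\rho\,a^\top X\}$. Choose $\rho\in(0,1)$ so small that $\Gamma_a\setminus\{0\}$ meets only orthants containing $a$, and that $f\le H+\eta R$ on $\Gamma_a$. This is possible by (8) and homogeneity. The function
$$W_a=H+3\eta R-\eta\rho\,a^\top X$$
then satisfies
$$W_a(a)<f(a),\qquad W_a>f\ \text{ on }\partial\Gamma_a\setminus\{0\},\qquad W_a\ge f-\eta\|X\|_1\ \text{ on }\Gamma_a.$$

Finitely many of the open cones $\{X\in\operatorname{int}\Gamma_a:W_a<f\}$ cover the unit sphere. Using only these $a$, define
$$W(X)=\min\{W_a(X):X\in\Gamma_a\}.$$
Then $f-\eta\|X\|_1\le W<f$ for $X\neq0$. Near a nonzero point of $\partial\Gamma_a$ we have $W_a>f$, so $W_a$ does not attain the minimum there. Hence $W$ is continuous and piecewise linear, and its pieces are within $O(\eta)$ of the sets $K_Q$. $\square$

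*Proof of Theorem 2.* Theorem 1 gives $3\Rightarrow4$, and $4\Rightarrow1\Rightarrow2$ is clear. Assume assertion 2 and fix $L$. Attach a label $\kappa\in\underline N^L$ to each move in $\mathbb R^{nL}$, and define its *cost* by
$$J(Y,v,\kappa)=\gamma^p\|v-F_\kappa(Y,0)\|^p-\|Y\|^p.$$

*Step 1: closed chains have nonnegative total cost.* For a regular chain, insert the path of Lemma 1 into (7), with $\kappa(t)$ equal to the label of the current move, and let $\varepsilon\to0$.

To treat other chains, note that two points of one orthant with difference $w$ are joined by a move with $|Y_i|=|v_i|=|w_i|^{1/p}$. Its cost is at most $C_0\|w\|_1$, for a constant $C_0$. Arbitrary points $X,X'$ are joined by two such moves, through the point whose $i$-th coordinate is $0$ if $X_iX_i'<0$ and $X_i'$ otherwise. We call this a *link*. Its cost is at most $C_0\|X-X'\|_1$, and it is regular if $X,X'$ are rational.

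Now take any closed chain and perturb each move slightly as follows. Push $Y$ into the interior of its orthant. Then choose $v$ with nonzero entries and rational displacement. Finally, choose a rational starting point so that both endpoints lie in the orthant. Closing the gaps by links gives a regular closed chain. Letting the perturbations tend to zero proves the claim.

*Step 2: a Lipschitz solution of the dissipation inequality.* Let $f(X)$ be the infimum of the costs of chains ending at $X$. By Step 1 and the bound for links, $f$ is finite and Lipschitz. Multiplying $(Y,v)$ by $t^{1/p}$ multiplies both displacement and cost by $t$. Hence $f$ is positively homogeneous, and
$$f(X+t|Y|^{p-1}\circ v)-f(X)\le tJ(Y,v,\kappa)$$
for $X\in\operatorname{int}Q$, $Y\in Q$ and small $t>0$.

Take $v=F_\kappa(Y,z)$ and put $c_0=\gamma^p\max_k\|B_k\|^p$, where $\|B_k\|$ is the induced norm. For almost every $X\in Q$, the vector $\nu=\nabla f(X)$ then satisfies (3) with $c=c_0$.

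*Step 3: a piecewise linear solution.* Let $K_Q$ be the closed convex hull of these gradients. Apply Lemma 3 with small $\eta$ and multiply the resulting function by $2$. We obtain a piecewise linear $W$ satisfying (3) with $c=2c_0+2$. This number does not depend on $L$, so we can choose $L>c$. If all $B_k$ vanish, the left side of (3) does not involve $z$, and we take $L=1$, $c=0$.

*Step 4: positivity.* Use (7) with $L=1$ and $\kappa\equiv1$. Let $\xi$ run linearly from $0$ to $x_0$ on $[0,1]$ and then follow $\dot\xi=P_1\xi$, and let $\phi$ be the identity on the range of its coordinates. The right side of (7) does not depend on $T\geq1$. Thus $e^{P_1t}x_0\in L^p(0,\infty)$ for every $x_0$, and $P_1$ is Hurwitz.

Consequently all solutions of the block triangular system $\dot Y=F_{(1,\dots,1)}(Y,0)$ tend to zero. Along them $X=p^{-1}|Y|^{p-1}\circ Y$ satisfies $\frac d{dt}W(X)\le-\|Y\|^p$. Hence $W(X(0))>0$ whenever $X(0)\ne0$. Since $X(0)$ is arbitrary, (C) holds. $\square$

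## 3. Application to linear inequality conditions and dwell time

The primal condition of [1, Remark 8] and the dual condition of [7] correspond to the two ends of the range of $p$.

**Corollary 1.** *Let $\zeta\gg0$.*

*(a) If $(\mathcal M(P_k)+|B_k|)\zeta\ll0$ for all $k$, then (1) is absolutely $L^p$-stable for all sufficiently large $p$.*

*(b) If $(\mathcal M(P_k)+|B_s|)^\top\zeta\ll0$ for all $k,s$, then (1) is absolutely $L^p$-stable for all $p$ sufficiently close to $1$.*

*Proof.* Absolute $L^p$-stability is invariant under a common positive diagonal similarity of the matrices. Take $L=1$ and $W(X)=w^\top|X|$ with $w\gg0$. Put $\rho_k=(\mathcal M(P_k)+|B_k|)\mathbf 1$, where $\mathbf 1$ is the vector of ones. By Young's inequality, the left side of (3) is at most
$$\Big(1-\frac1p\Big)(w\circ\rho_k)^\top|y|^p+\frac1p\,w^\top\big(\mathcal M(P_k)|y|^p+|B_k||z|^p\big).$$

In case (a), scale so that $\zeta=\mathbf 1$ and take $w=\mathbf 1$. In case (b), choose $q$ with $|B_s|^\top\zeta\ll q\ll-\mathcal M(P_k)^\top\zeta$ for all $k,s$, scale so that $q=\mathbf 1$, and take $w=\zeta$. For the stated values of $p$, the expression is at most $-\alpha\|y\|^p+\alpha'\|z\|^p$ with $0\le\alpha'<\alpha$. So $W/\alpha$ satisfies (C). $\square$

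The next result shows that, without delay, neither an upper sector bound nor a dwell time enlarges the class of systems with a uniform gain.

**Corollary 2.** *Let all $B_k$ vanish and let $\beta,\tau>0$. Suppose that (2) holds with one $\gamma$ for all Lipschitz $\psi$ with $0<s\psi_i(s)\le\beta s^2$ for $s\neq0$, and for all signals with dwell time at least $\tau$. Then (1) is absolutely $L^p$-stable under arbitrary switching.*

*Proof.* In this case the proof of Theorem 2 uses assertion 2 only through (7) with $L=1$. For Lipschitz $\phi\in\Phi$ and $\varepsilon>0$, put
$$\psi_i(s)=\phi(s/b)+\varepsilon s/b,\qquad x(t)=b\,\xi(t/b),\qquad\sigma(t)=\kappa(t/b).$$
For large $b$, both restrictions are met. Then (2) gives (7) for the function $\phi(s)+\varepsilon s$. Let $\varepsilon\to0$, and pass to all $\phi\in\Phi$ by uniform approximation. $\square$

## 4. Application to diagonal stability

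We now take $p=2$ and consider Persidskii's system
$$\dot x=P\psi(x)+u.\tag{9}$$
By Theorem 2, it is absolutely $L^2$-stable if and only if there is a piecewise linear $W$ on $\mathbb R^n$, positive away from the origin, whose pieces satisfy
$$\nu^\top(|y|\circ Py)<0,\qquad\forall y\in Q\setminus\{0\}.\tag{10}$$
Recall that $P$ is *diagonally stable* if $DP+P^\top D$ is negative definite for some positive diagonal $D$. This is exactly (10) for $W=\sum_iD_{ii}|X_i|$.

**Theorem 3.** *(a) For $n\le3$, system (9) is absolutely $L^2$-stable if and only if $P$ is diagonally stable.*

*(b) For each $n\ge4$ there is a nonempty open set of matrices $P$ for which (9) is absolutely $L^2$-stable, although $DP+P^\top D$ is not negative semidefinite for any positive diagonal $D$. For these matrices, $\dot x=P\psi(x)$ is globally asymptotically stable for every admissible $\psi$ with divergent Lur'e integrals.*

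*Proof of (a).* Only necessity remains to be shown. Let $W$ satisfy (10), and write $r(y)=y\circ Py$. We first observe:

$(*)$ A nonempty finite family of nonzero vectors $y^a$ in one orthant $Q$ cannot satisfy $\sum_ar(y^a)\ge0$.

Otherwise the point $X=\sum_a|y^a|\circ Py^a$ would lie in $Q$, and (10) would give $W(X)<0$. In particular, $P_{ii}<0$ for all $i$.

Suppose that $P$ is not diagonally stable. By the theorem of Barker, Berman and Plemmons [15], there is a nonzero positive semidefinite $H$ with $(PH)_{ii}\ge0$ for all $i$. Every decomposition $H=\sum_ay^a(y^a)^\top$ then gives $\sum_ar(y^a)\ge0$.

An entrywise nonnegative positive semidefinite matrix of order at most four is a sum of matrices $yy^\top$ with $y\ge0$ [16]. By $(*)$, therefore, no change of signs of the coordinates makes $H$ entrywise nonnegative. This forces $n=3$ and $H_{12}H_{13}H_{23}<0$. After a change of signs, all off-diagonal entries of $H$ are negative.

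By the Perron–Frobenius theorem, the least eigenvalue $\lambda\ge0$ of $H$ has an eigenvector $q\gg0$. Hence
$$H-\lambda I=\sum_{i<j}y^{ij}(y^{ij})^\top,\qquad y^{ij}=\sqrt{|H_{ij}|q_iq_j}\,\Big(\frac{e_i}{q_i}-\frac{e_j}{q_j}\Big).$$
Since $P_{ii}<0$, we still have $\sum_{i<j}r(y^{ij})\ge0$.

Each $r(y^{ij})$ is supported on $\{i,j\}$ and has a negative entry by $(*)$. Each coordinate belongs to two of the three pairs, and the two corresponding vectors cannot both be negative there. After renumbering, with indices taken modulo $3$, it follows that
$$r(y^{i,i+1})=-\alpha_ie_i+\beta_{i+1}e_{i+1},\qquad\beta_i\ge\alpha_i>0.$$

Apply (10) with $y=\pm y^{i,i+1}$ along the segment from $\pm\alpha_ie_i$ to $\mp\beta_{i+1}e_{i+1}$. This gives
$$\beta_{i+1}W(\mp e_{i+1})<\alpha_iW(\pm e_i).$$
Summing these six inequalities, we obtain $\sum_i(\beta_i-\alpha_i)(W(e_i)+W(-e_i))<0$, a contradiction. $\square$

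Part (b) is proved in the next section.

## 5. Illustrative example

Let
$$P_0=\begin{bmatrix}-2&4&10&0\\2&-5&-3&-8\\-8&-3&-5&2\\0&10&4&-2\end{bmatrix}.$$
Then
$$y^\top P_0y=-(y_1-2y_2-2y_3+y_4)^2-(y_1-y_2+y_3-y_4)^2.$$
This form vanishes exactly on the plane $S$ of vectors $y=(2a+b,\ a+b,\ a-b,\ 2a-b)^\top$. On $S$, the entries of $r(y)=y\circ P_0y$ are
$$r_1=20a^2-6ab-8b^2,\qquad r_4=20a^2+6ab-8b^2,$$
$$r_2=-6ab-r_4,\qquad r_3=6ab-r_1.$$

*A function satisfying (10).* Write $s^\pm=\max\{\pm s,0\}$ and define
$$m(X)=\min\{X_1^++X_3^-,\ X_4^++X_2^-,\ X_1^++X_4^+\},$$
$$W_0(X)=|X_1|+|X_4|-7m(X)-7m(-X).$$
On a piece where $W_0=\sum_ic_i|X_i|$, the left side of (10) equals $\Delta(y)=\sum_ic_ir_i(y)$. We claim that $\Delta(y)<0$ for every nonzero $y\in S\cap Q$.

Only eight orthants meet $S\setminus\{0\}$. Both $P_0$ and $W_0$ are invariant under reversing the order of the coordinates, and $W_0$ is even. Three cases therefore remain, and in each of them $m(-X)=0$.

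- **Signs $(+,+,+,+)$.** Here $|b|\le a$ and $m(X)=\min\{|X_1|,|X_4|\}$. Since $r_1,r_4\ge6a^2$, we have $\Delta\le40a^2-42a^2<0$.
- **Signs $(+,+,-,+)$.** Here $0<a\le b\le2a$ and $m(X)=\min\{|X_1|+|X_3|,|X_4|\}$. Either $\Delta=40a^2-42ab-16b^2<0$, or $\Delta=-100a^2-42ab+40b^2\le-24a^2$.
- **Signs $(+,+,-,-)$.** Here $b\ge2|a|$ and $m(X)=0$. Thus $\Delta=40a^2-16b^2<0$.

This proves the claim. For $W=\|X\|_1+\varepsilon W_0$, the left side of (10) is $y^\top P_0y+\varepsilon\Delta(y)$. The first term is nonpositive, and the second is negative wherever the first vanishes. By compactness of the unit sphere, $W$ is positive away from the origin and satisfies (10) for small $\varepsilon>0$. The same $W$ then works for every matrix sufficiently close to $P_0$.

*Failure of diagonal stability.* For $y=(2,1,1,2)^\top$ and $y'=(1,1,-1,-1)^\top$, we have $2r(y)+5r(y')=0$. Fix a small $\eta>0$. Every $P$ sufficiently close to $P_0+\eta I$ satisfies (10), and also
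$$2\,y\circ Py+5\,y'\circ Py'\gg0.$$
Thus $2y^\top DPy+5y'^\top DPy'>0$ for every positive diagonal $D$.

For $n>4$, apply the same argument near $\operatorname{diag}(P_0+\eta I,-I)$, adding $\sum_{i>4}|X_i|$ to $W$ and padding $y,y'$ with zeros. Together with Theorem 1, this proves Theorem 3(b). $\square$

**Remark 2.** The stability in this example depends on the time-invariance of $\psi$. As $t\to\infty$, the flow of $\dot x=P_0e_ie_i^\top x$ tends to the projection $\Pi_i=I-P_0e_ie_i^\top/(P_0)_{ii}$. The product $\Pi_3\Pi_1$ has the eigenvalue
$$\frac{(P_0)_{13}(P_0)_{31}}{(P_0)_{11}(P_0)_{33}}=-8.$$
By continuity, for $P$ near $P_0$ there is a periodic positive diagonal $D(t)$ for which $\dot x=PD(t)x$ is unstable. So no criterion that is valid for all time-varying sector gains covers these matrices.

## 6. Conclusion

We have characterized absolute $L^p$-stability, for $1<p<\infty$, of switched Persidskii systems with arbitrary matrices and one constant delay. Piecewise linear functions of the Lur'e integrals form a complete class of certificates, and a single nonlinearity tests the whole infinite sector. For one subsystem without delay, diagonal stability is necessary for absolute $L^2$-stability up to dimension three and in no higher dimension. The proof gives no bound on the number of linear pieces. Finding such a bound in terms of the gain, and obtaining a converse for monotone nonlinearities or two-sided sectors, are natural next problems.

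## References

1. N. K. Son, L. V. Ngoc, Exponential stability analysis for a class of switched nonlinear time-varying functional differential systems, *Nonlinear Anal. Hybrid Syst.* 44 (2022) 101177. Numbering follows arXiv:2109.07088.
2. S. K. Persidskii, Problem of absolute stability, *Autom. Remote Control* 12 (1969) 1889–1895.
3. E. Kaszkurewicz, A. Bhaya, *Matrix Diagonal Stability in Systems and Computation*, Birkhäuser, 2000.
4. A. Yu. Aleksandrov, A. V. Platonov, On absolute stability of one class of nonlinear switched systems, *Autom. Remote Control* 69 (2008) 1101–1116.
5. A. Yu. Aleksandrov, Y. Chen, A. V. Platonov, L. Zhang, Stability analysis for a class of switched nonlinear systems, *Automatica* 47 (2011) 2286–2291.
6. Y. Sun, L. Wang, On stability of a class of switched nonlinear systems, *Automatica* 49 (2013) 305–307.
7. A. Yu. Aleksandrov, O. Mason, Absolute stability and Lyapunov–Krasovskii functionals for switched nonlinear systems with time-delay, *J. Franklin Inst.* 351 (2014) 4381–4394.
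8. N. K. Son, N. T. Hong, Absolute exponential stability criteria of delay time-varying systems with sector-bounded nonlinearity: a comparison approach, arXiv:2205.08796.
9. D. Efimov, A. Aleksandrov, On analysis of Persidskii systems and their implementations using LMIs, *Automatica* 134 (2021) 109905.
10. A. P. Molchanov, Ye. S. Pyatnitskiy, Criteria of asymptotic stability of differential and difference inclusions encountered in control theory, *Syst. Control Lett.* 13 (1989) 59–64.
11. J. S. Shamma, Robust stability with time-varying structured uncertainty, *IEEE Trans. Autom. Control* 39 (1994) 714–724.
12. A. Kharitenko, Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails, arXiv:2607.23599.
13. J. C. Willems, Dissipative dynamical systems, Part I: General theory, *Arch. Rational Mech. Anal.* 45 (1972) 321–351.
14. P.-A. Bliman, Lyapunov equation for the stability of linear delay systems of retarded and neutral type, *IEEE Trans. Autom. Control* 47 (2002) 327–335.
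15. G. P. Barker, A. Berman, R. J. Plemmons, Positive diagonal solutions to the Lyapunov equations, *Linear Multilinear Algebra* 5 (1978) 249–256.
16. J. E. Maxfield, H. Minc, On the matrix equation $X'X=A$, *Proc. Edinburgh Math. Soc.* 13 (1962) 125–129.
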